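# Feature Augmented Training Runs Out of Signal After Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich feature learning methods such as FeAT and Bonsai prepare a model for out-of-distribution (OOD) generalization by training it, round after round, on the mistakes of its earlier predictors. The hope is that the rounds continue until every useful feature has been collected. We show that when the classes overlap, the number of rounds that beat the zero predictor by $\delta$ is bounded *independently of the number of features*. It is $O(1/\delta)$ for every convex model class. It is $O(\log(1/\delta))$ for anti-concentrated linear classes and for weight-decayed two-layer ReLU networks of unrestricted width. Examples attain both orders.

Consequently, there are tasks with $d$ independent features on which an invariant classifier has 99% accuracy, while no linear head on FeAT's features exceeds 51% OOD unless FeAT resolves loss differences of size $e^{-\Omega(d)}$. The cause is the learner's ability to combine features. Restricted to one feature per round, the same algorithm collects all $d$.

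## 1 Introduction

OOD objectives are usually applied to a pre-trained representation, and their success depends on what it contains. Chen et al. [1] analyzed this dependence in a model with one invariant and one spurious feature. They showed that empirical risk minimization (ERM) learns both, and argued that IRMv1 mainly selects among features that are already present.

They therefore proposed Feature Augmented Training (FeAT), which aims to collect all potentially useful features in advance. Like the earlier Bonsai algorithm [2], FeAT trains each new predictor by distributionally robust optimization (DRO) over the error sets of the previous ones. Neither paper proves how many features this can deliver. Almost all of their experiments use two or three rounds, and [2] reports that a third round hurts on Camelyon17. This leads to our question:

> *For how many rounds can a model's own mistakes supply a training signal, and is that enough to collect the features needed out of distribution?*

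First, we prove that the signal decays at a dimension-free rate on every distribution with overlapping classes (Theorem 4.1). The decay is geometric for linear models, bounded-degree polynomial networks and weight-decayed ReLU networks, under the conditions stated there. We also solve FeAT exactly on a family that includes the two-bit model, where it succeeds and matches the logarithmic bound (Theorem 4.3).

Second, we turn the decay into an OOD lower bound. With $d$ comparable weak features, a representation needs dimension $\Omega(d)$, so FeAT needs exponentially fine resolution (Theorem 5.1). For linear models, FeAT's own accuracy test can halt it right after the ERM round, even at infinite precision (Theorem 5.3).

## 2 Related Work

**Rich Feature Learning.** Bao et al. [3] prove that a single split into correct and incorrect predictions can reverse an unstable correlation. They leave the iterated procedure to future work. Zhang et al. [2] iterate the split and show that a round finds new features *if* it improves on the DRO value of the old ones. FeAT [1] adds a shared featurizer and a retention loss. We know of no earlier bound on the number of productive rounds of either method.

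**Limits of Pre-training.** Ye et al. [4] and Yang et al. [5] exhibit features that supervised pre-training misses. Lin et al. [6] show that pooled data cannot identify which features are invariant, an idea we use in Section 5. Rich features are meant to avoid these obstacles by keeping all candidates. Our results limit that remedy.

**Cutting Planes and Boosting.** We view FeAT as a cutting-plane method [7]. Combining a deep cut with curvature is a classical way to obtain $1/k$ and geometric rates [8, 9], and Proposition 4.4 is in the spirit of the slow instances for LPBoost [10]. Our observation is that class overlap makes error sets supply both ingredients, with constants that do not depend on the dimension.

## 3 Preliminaries and Problem Definition

**Notations.** $P$ is the pooled training distribution of $(x,y)$, with $y\in\{\pm1\}$. We work with population losses and write $\|f\|^2=\mathbb E f(x)^2$, $\mathbb E_B=\mathbb E[\,\cdot\mid B]$, $\ell(u)=\log(1+e^{-u})$ and $\operatorname{sign}(0)=1$. Class overlap is measured by
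$$\eta(x)=\min_y P(y\mid x),\qquad \chi=\mathbb E[1/\eta(x)].$$
We assume $\chi<\infty$. For example, 25% random label noise gives $\chi\le4$.

**FeAT objective.** A *group* is either the whole sample space or the error set $\{y\ne h(x)\}$ of a classifier $h$. Fix a class $\mathcal F\ni0$ of square-integrable predictors and a convex regularizer $R\ge0$ with $R(0)=0$. By default $R=0$. Round $k$ chooses $f_k\in\mathcal F$ to minimize
$$J_k(f)=\max_{B\in G_k}\mathbb E_B\,\ell(yf(x))+R(f).\tag{1}$$
The family $G_1$ contains only the whole space, so round 1 is ERM. FeAT sets $G_{k+1}=G_k\cup\{B_k\}$, where $B_k$ is the error set of $\operatorname{sign}f_k$. Bonsai also adds the complement of $B_k$, which is again a group. Our upper bounds allow any finitely many additional groups per round.

A run is *$\varepsilon$-accurate* if $J_k(f_k)\le\inf_{\mathcal F}J_k+\varepsilon$ for all $k$, and *exact* if $\varepsilon=0$.

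**Retention.** The full objective of [1] writes $f_k=w_k\cdot\varphi$ and adds losses on $w_i\cdot\varphi$ for the frozen heads $w_1,\dots,w_{k-1}$. It reduces to (1) when $\mathcal F$ is a linear space and $\varphi$ ranges over $\mathcal F^m$ with $m\ge k$. Indeed, given $g\in\mathcal F$, choose a unit vector $w$ orthogonal to the frozen heads. The pair $(w,\ \varphi+w(g-w\cdot\varphi))$ computes $g$ and leaves every retention loss unchanged. Thus an $\varepsilon$-minimizer of the full objective gives an $\varepsilon$-minimizer of $J_k$.

**Definition 3.1.** The *gain* of round $k$ is $a_k=\log2-J_k(f_k)$, its improvement over the zero predictor. For $\delta\in(0,1)$, the number of *productive rounds* is $K(\delta)=\sup\{K:a_1,\dots,a_K\ge\delta\}$.

The objectives $J_k$ increase with $k$. So in every round after $K(\delta)$, the zero predictor is already $(\delta+\varepsilon)$-optimal.

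**Data model.** For OOD statements we extend the two-bit model [11, 1] to $d$ bits, omitting the label-independent noise patch.

**Definition 3.2.** The label $y$ is uniform, and $x_j=yz_j$ for $j\le d$. The signs $z_j$ are independent of each other and of $y$. Fix $\mu\in(0,1)^d$, and let $P$ be the law with $\mathbb Ez_j=\mu_j$. We write
$$\gamma_j=\log\frac{1+\mu_j}{1-\mu_j},\qquad D=\frac1{\max_j\mu_j^2},$$
and let $M$ be an upper bound on $\sum_j\mu_j^2/(1-\mu_j^2)$.

The Bayes logit is $\gamma\cdot x$. If all $\mu_j=\Theta(d^{-1/2})$, then $M=O(1)$ and $D=\Theta(d)$.

## 4 Theoretical Understanding of Feature Augmentation

### 4.1 The Signal Decays at a Dimension-Free Rate

We say that $\mathcal F$ has *small-ball constant* $\kappa\in(0,1]$ if $P(|f|\ge\kappa\|f\|)\ge\kappa$ for all $f\in\mathcal F$.

**Theorem 4.1.** *Consider any distribution with $\chi<\infty$ and any $\varepsilon$-accurate run of FeAT or Bonsai.*

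*(a) If $\mathcal F$ is convex and $\varepsilon\le\delta^2/(16\chi^3)$, then $K(\delta)\le1+16\chi^3/\delta$.*

*(b) Let $\mathcal F$ be a linear space and $R$ a seminorm. Assume one of the following:*

- *$\mathcal F$ has small-ball constant $\kappa$. In this case set $c=\kappa^6/(8\chi^4)$.*
- *$R(f)\ge\omega\|f\|$ on $\mathcal F$ for some $\omega\in(0,1]$. In this case set $c=\omega^2/(2\chi^4)$.*

*If $\varepsilon\le c\delta/3$, then*
$$K(\delta)\le1+\frac2c\log\frac1\delta .$$

The proof is in Appendix B.1. The predictor $f_{k+1}$ must be useful on a set where $f_k$ is always wrong, so the two must differ. Because the classes overlap, every group sees this difference. Their average therefore gains from the curvature of the loss on all groups at once. It would beat $f_k$ in round $k$ unless $a_{k+1}$ were noticeably smaller than $a_k$.

The proof compares $f_k$ only with $(f_k+f_{k+1})/2$ and $2f_k$. For other architectures, $\varepsilon$-accuracy can thus be replaced by the condition that neither competitor improves $J_k$ by more than $\varepsilon$.

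The second case of (b) covers ReLU networks $\sum_rv_r\max(0,w_r\cdot x)$ of unrestricted width on the unit ball. Weight decay $\frac\omega2\sum_r(v_r^2+\|w_r\|_2^2)$ induces the seminorm $R(f)=\omega\inf\sum_r|v_r|\|w_r\|_2\ge\omega\|f\|$, where the infimum is over networks computing $f$.

The first case covers the CNN of [1] with activation $t\mapsto t^q$. At sufficient width, that network computes exactly the homogeneous polynomials of degree $q$, and the next lemma applies.

**Lemma 4.2.** *In Definition 3.2, $\chi\le2+e^{4M}$. Polynomials of degree at most $q$ have small-ball constant $\kappa=9^{-q}e^{-M/2}/4$.*

### 4.2 Both Orders Are Attained

**Theorem 4.3.** *In Definition 3.2, suppose that $\gamma_k>\sum_{j>k}\gamma_j$ for every $k$ and that $\sum_j\mu_j/(1+\mu_j)\le1$. Exact FeAT over linear predictors returns*
$$f_k(x)=\sum_{j\ge k}\gamma_jx_j\qquad(1\le k\le d+1).$$
*For $\gamma_j=2^{-j}$, we may take $M=1$, and $K(\delta)\ge\min\{d,\lfloor\frac12\log_2\frac1\delta-\frac52\rfloor\}$.*

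For two bits of unequal strength, ordered by strength, both hypotheses always hold. Round 1 then follows the stronger bit, round 2 isolates the weaker bit, and round 3 returns zero. So FeAT provably works in the model that motivated it.

**Proposition 4.4.** *For every $N$, there are a distribution with $\chi=4$ and a convex class on which exact FeAT has $K(1/(24576N))\ge N$.*

### 4.3 Weight Decay Stops Augmentation Exactly

Training a fresh two-layer linear network with weight decay induces the penalty $\omega\|\theta\|_2$ on the predictor $\theta\cdot x$. In this case the late predictors vanish, so rescaling cannot recover them.

**Corollary 4.5.** *In Definition 3.2, take linear predictors with $R(\theta\cdot x)=\omega\|\theta\|_2$, where $0<\omega\le1/2$. An exact run has $f_k=0$ for all $k>C\log(1/\omega)$, where $C$ depends only on $M$.*

## 5 Limitations of FeAT for OOD Generalization

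### 5.1 Exponentially Fine Resolution Is Necessary

Assume all $\mu_j<2/3$. Let $s\in\{\pm1\}^d$ mark bit $j$ as invariant if $s_j=1$ and spurious otherwise.

- In a *training environment*, invariant bits have $\mathbb Ez_j=\mu_j$, and each spurious bit has mean $\mu_j/2$ or $3\mu_j/2$. All combinations occur with equal weight, so the pooled distribution is $P$ for every $s$.
- The *test environment* reverses the spurious correlations: $\mathbb Ez_j=s_j\mu_j$.

Pre-training sees only $P$, so we fix a run that does not depend on $s$. After $K$ rounds, the FeAT objective has involved $\varphi$ only through $w_1\cdot\varphi,\dots,w_K\cdot\varphi$. We call these its *learned features*. The next theorem allows them to be arbitrary functions, so it does not matter how retention has modified them.

**Theorem 5.1.** *Fix $M$, $q$ and $\zeta\in(0,1/4)$. There is $c>0$ such that the following holds whenever $D\ge1/c$. Let $\mathcal F$ be a linear space of polynomials of degree at most $q$, and let $\delta\ge e^{-cD}$. Stop a $c\delta$-accurate run after its $K(\delta)$ productive rounds. For all but an $e^{-cD}$ fraction of the vectors $s$, every affine classifier on the learned features has test accuracy at most $1/2+2\zeta$.*

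*The same conclusion holds for all the predictors of Corollary 4.5 taken together, if $\omega\ge e^{-cD}$.*

The classifier may be chosen with full knowledge of the test environment. The bound therefore applies to every OOD objective that trains a linear head on these features.

It also limits any possible guarantee for FeAT at optimization tolerance $\varepsilon$. One valid run solves each round exactly until the gain falls below $\varepsilon$, and then returns zero. Hence a guarantee for all $\varepsilon$-accurate runs requires $\varepsilon<e^{-cD}$.

### 5.2 A Weaker Learner Succeeds

**Proposition 5.2.** *Let $\mu_1>\dots>\mu_d$ lie in $[6/\sqrt d,7/\sqrt d]$, with $d$ large. Exact FeAT over the nonconvex class $\{tx_j:t\in\mathbb R,\ j\le d\}$ returns $f_k=\gamma_kx_k$, with gain at least $18/d$, for every $k\le d$. For all but an $e^{-\Omega(d)}$ fraction of $s$, an invariant linear classifier on these features has test accuracy above 99%.*

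On the same tasks, Theorem 5.1 caps accuracy at 51% for the full linear class, even with a threshold as small as $\delta=e^{-c'd}$ for some constant $c'>0$. The property of ERM identified in [1], that it learns the features simultaneously, is thus an obstacle to augmentation.

### 5.3 The Termination Check

Algorithm 1 of [1] discards a round and stops if its training accuracy is below a threshold $p$. This test ignores the scale of $f_k$, so we treat it separately.

**Theorem 5.3.** *In Definition 3.2, assume $\|\mu\|_2\ge1$, and let $f_1=\gamma\cdot x$ be the ERM solution.*

*(a) Every linear predictor with $J_2(f)\le\log2$ has training accuracy at most $3/4+O(D^{-1})$.*

*(b) If every value among the $\mu_j$ occurs at least $b$ times, the exact linear minimizer of $J_2$ has training accuracy at most $1/2+O(b^{-1/2}+D^{-1/10})$.*

*The implied constants depend only on $M$.*

So for $p>3/4$ and large $D$, linear FeAT keeps only its ERM round, however precisely it solves round 2. Part (b) gives instances with the same outcome for every $p>1/2$.

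## 6 Conclusions

DRO on a model's own error sets exhausts its signal at a rate set by class overlap and the regularity of the model class, regardless of how many features the data contain. The resulting number of rounds suffices for two features but falls exponentially short for many comparable ones. In the $d$-bit model, limiting what each round can fit removes the obstruction.

## References

[1] Y. Chen, W. Huang, K. Zhou, Y. Bian, B. Han, J. Cheng. Understanding and improving feature learning for out-of-distribution generalization. NeurIPS, 2023.

[2] J. Zhang, D. Lopez-Paz, L. Bottou. Rich feature construction for the optimization-generalization dilemma. ICML, 2022.

[3] Y. Bao, S. Chang, R. Barzilay. Predict then interpolate: A simple algorithm to learn stable classifiers. ICML, 2021.

[4] H. Ye, J. Zou, L. Zhang. Freeze then train: Towards provable representation learning under spurious correlations and feature noise. arXiv:2210.11075.

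[5] X. Yang, J. Zhang, L. Bottou. These are not all the features you are looking for: A fundamental bottleneck in supervised pretraining. arXiv:2506.18221.

[6] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.

[7] J. E. Kelley. The cutting-plane method for solving convex programs. J. SIAM, 1960.

[8] J. Guélat, P. Marcotte. Some comments on Wolfe's "away step". Math. Programming, 1986.

[9] C. H. Teo, S. V. N. Vishwanathan, A. Smola, Q. Le. Bundle methods for regularized risk minimization. JMLR, 2010.

[10] M. Warmuth, K. Glocer, G. Rätsch. Boosting algorithms for maximizing the soft margin. NIPS, 2007.

[11] P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.

[12] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

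[14] I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics, 2010.

## A Limitations and Future Directions

- The results concern near-minimizers of population objectives. They do not describe features that a particular optimizer preserves although the objective does not require them.
- Only the orders in $\delta$ are shown to be sharp. The constants are too large to predict practical round counts. They grow exponentially in $M$, so Section 5 concerns many individually weak features.
- With exact arithmetic, no regularizer and no effective stopping rule, FeAT could keep rescaling exponentially small predictors. We do not bound their span.
- The lightweight variant iFeAT keeps only the latest error set and is not covered. On that set the label equals $-\operatorname{sign}f_{k-1}$, so its augmentation term asks only for the previous classifier reversed.

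## B Proofs for Theoretical Results

We use three standard results.

- **Hypercontractivity** [12, Ch. 9]. For uniform signs $s$ and $r\ge2$, we have $\|\sum_Sc_S\prod_{j\in S}s_j\|_r^2\le\sum_S(r-1)^{|S|}c_S^2$.
- **Covering** [13]. Under any distribution, a class of VC dimension $V$ has a cover of radius $u$ in disagreement probability with at most $e(V+1)(2e/u)^V$ elements.
- **Berry–Esseen** [14]. For independent centered $X_j$ with total variance 1, the distribution function of $\sum_jX_j$ is within $0.56\sum_j\mathbb E|X_j|^3$ of the standard normal one.

### B.1 Proof for Theorem 4.1

Let $\tau(u)=\tanh(u/2)$. The loss satisfies
$$\log2-\ell(u)=\log(1+\tau(u))\le\tau(u),\tag{2}$$
$$\log2-\ell(2u)\ge2(\log2-\ell(u))-\tau(u)^2,\tag{3}$$
$$\ell\Big(\frac{u+v}2\Big)\le\frac{\ell(u)+\ell(v)}2-\frac{(\tau(u)-\tau(v))^2}8,\tag{4}$$
$$0\le\ell(u)-\log2+u/2\le u^2/8.\tag{5}$$
Inequality (3) follows from $1+\tau(2u)=(1+\tau(u))^2/(1+\tau(u)^2)$, and (5) from $0\le\ell''\le1/4$. For (4), put $\alpha=(1+\tau(u))/2$ and $\beta=(1+\tau(v))/2$. The Jensen gap equals $-\log A$, where $A=\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}$. Since $A^2\le1-(\alpha-\beta)^2$, the gap is at least $(\alpha-\beta)^2/2$.

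For any function $h(x)$, Cauchy–Schwarz gives
$$(\mathbb E|h|)^2\le\chi\,\mathbb E[\eta h^2].\tag{6}$$
Every group $B$ contains at least one of $(x,1)$ and $(x,-1)$ for each $x$. Hence
$$P(B)\ge\mathbb E\eta\ge1/\chi,\qquad \mathbb E[\eta|h|]\le\mathbb E[1_B|h|]\le\mathbb E_B|h|\le\chi\mathbb E|h|.\tag{7}$$

**Lemma B.1.** *If $\mathcal F$ is convex and $a_{k+1}\ge0$, then*
$$\Big(\mathbb E[\eta|\tau(f_k)|]+\frac{a_{k+1}+R(f_{k+1})}\chi\Big)^2\le4\chi\,(a_k-a_{k+1}+2\varepsilon).\tag{8}$$
*If $\mathcal F$ is linear and $R$ is a seminorm, then for every $k$,*
$$\chi\|\tau(f_k)\|^2\ge a_k-\varepsilon.\tag{9}$$

*Proof.* Write $f=f_k$, $g=f_{k+1}$ and $\Delta=\tau(g)-\tau(f)$. Apply (4) and (7) in each group, using that $\tau$ is odd, $R$ is convex and $J_k\le J_{k+1}$. This gives
$$J_k(f)-\varepsilon\le J_k\Big(\frac{f+g}2\Big)\le\frac{J_k(f)+J_{k+1}(g)}2-\frac18\mathbb E[\eta\Delta^2].$$
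By (6), we obtain $(\mathbb E|\Delta|)^2\le4\chi(a_k-a_{k+1}+2\varepsilon)$.

Since $B_k\in G_{k+1}$, (2) gives $\mathbb E_{B_k}[y\tau(g)]\ge a_{k+1}+R(g)$. On $B_k$ we have $y\tau(f)=-|\tau(f)|$. Therefore, by (7),
$$\mathbb E|\Delta|\ge\mathbb E[1_{B_k}y\Delta]\ge\frac{a_{k+1}+R(g)}\chi+\mathbb E[\eta|\tau(f)|].$$
This proves (8).

For (9), combine (3), (7) and $R(2f)=2R(f)$:
$$a_k+\varepsilon\ge\log2-J_k(2f)\ge2a_k-\chi\|\tau(f)\|^2.\qquad\square$$

Now suppose $a_1,\dots,a_K\ge\delta$, and let $k<K$. All gains are at most $\log2<1$.

*Part (a).* Put $c=1/(8\chi^3)$. By (8),
$$a_k-a_{k+1}\ge2ca_{k+1}^2-2\varepsilon\ge ca_{k+1}^2.$$
Hence $1/a_{k+1}-1/a_k\ge c/(1+ca_{k+1})\ge c/2$. Summing gives $1/\delta\ge(K-1)c/2$.

*Part (b).* Suppose first that $\mathcal F$ has small-ball constant $\kappa$. For $f\in\mathcal F$, let $S=\{|f|\ge\kappa\|f\|\}$. By (6), $\mathbb E[\eta1_S]\ge\kappa^2/\chi$.

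Both $\tau$ and $u\mapsto\tau(\sqrt u)^2$ are concave on $[0,\infty)$. For the latter, the derivative is the product of the positive decreasing functions $\tau(\sqrt u)/\sqrt u$ and $\tau'(\sqrt u)$. So on $S$, Jensen's inequality gives $|\tau(f)|\ge\kappa\tau(\|f\|)\ge\kappa\|\tau(f)\|$. It follows that
$$\mathbb E[\eta|f|]\ge\frac{\kappa^3}\chi\|f\|,\qquad\mathbb E[\eta|\tau(f)|]\ge\frac{\kappa^3}\chi\|\tau(f)\|.\tag{10}$$
In the regularized case, use instead $R(f_{k+1})\ge\omega\|f_{k+1}\|\ge2\omega\|\tau(f_{k+1})\|$.

Let $m=\min(a_k,a_{k+1})$. In either case, (8) and (9) give
$$a_k-a_{k+1}+2\varepsilon\ge2c(m-\varepsilon).$$
Since $c\le1/2$ and $3\varepsilon\le cm$, we get $a_k-a_{k+1}\ge cm>0$. Thus $m=a_{k+1}$ and $a_k\ge(1+c)a_{k+1}$. Therefore $\delta\le(1+c)^{-(K-1)}$, and $\log(1+c)\ge c/2$ finishes the proof. $\square$

### B.2 Proof for Lemma 4.2

We have $1/\eta=1+e^{|\gamma\cdot z|}\le1+e^{\gamma\cdot z}+e^{-\gamma\cdot z}$. Direct calculation gives
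$$\mathbb Ee^{-\gamma_jz_j}=1,\qquad \mathbb Ee^{\gamma_jz_j}=1+\frac{4\mu_j^2}{1-\mu_j^2}.$$
Independence yields $\chi\le2+e^{4M}$.

Relative to the uniform measure $U$, the density of $x$ is
$$w(x)=\tfrac12\prod_j(1+\mu_jx_j)+\tfrac12\prod_j(1-\mu_jx_j).$$
By AM–GM, $w\ge\prod_j(1-\mu_j^2)^{1/2}\ge e^{-M/2}$. Also $\mathbb E_Uw^2\le\prod_j(1+\mu_j^2)\le e^M$.

For $f$ of degree at most $q$, hypercontractivity gives $\mathbb E_Uf^4\le9^q(\mathbb E_Uf^2)^2$. Cauchy–Schwarz then gives $\|f\|^2\le3^qe^{M/2}\mathbb E_Uf^2$. By Paley–Zygmund, the event $f^2\ge\frac12\mathbb E_Uf^2$ has $U$-probability at least $9^{-q}/4$, hence $P$-probability at least $\kappa$. On this event, $f^2\ge\|f\|^2/(2\cdot3^qe^{M/2})\ge\kappa^2\|f\|^2$. $\square$

### B.3 Proof for Theorem 4.3

We use induction on $k$. Since $\gamma_i>\sum_{j>i}\gamma_j$, the earlier error sets are $B_i=\{z_i=-1\}$ for $i<k$. Put $\lambda_i=\mu_i/(1+\mu_i)$, and form the probability measure
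$$Q=\Big(1-\sum_{i<k}\lambda_i\Big)P+\sum_{i<k}\lambda_iP(\cdot\mid B_i).$$
For $i<k$, we have $\mathbb E_Qz_i=(1-\lambda_i)\mu_i-\lambda_i=0$. Under $Q$, and in every group, the block $(z_j)_{j\ge k}$ keeps its original law and is independent of the earlier coordinates.

Consider the strictly convex function $L_Q(\theta)=\mathbb E_Q\ell(\theta\cdot z)$ at $\theta^*=(0,\dots,0,\gamma_k,\dots,\gamma_d)$. Its first $k-1$ partial derivatives vanish by independence and zero means. The others vanish because $\theta^*\cdot x$ is the Bayes logit given $(x_j)_{j\ge k}$ under $P$. So $\theta^*$ is the unique minimizer of $L_Q$.

We have $J_k\ge L_Q$, with equality at $\theta^*$, where all group losses agree. Thus $\theta^*$ is also the unique minimizer of $J_k$.

For $k\le d$, its gain is at least that of $\gamma_kx_k$, which is at least $\mu_k^2/2$ by Pinsker's inequality. If $\gamma_j=2^{-j}$, then $2^{-j-2}\le\mu_j\le2^{-j-1}$. The hypotheses hold, $M=1$ is valid, and $a_k\ge2^{-2k-5}$. $\square$

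### B.4 Proof for Proposition 4.4

For $0\le j\le N$, put
$$v_j=\frac12-\frac j{4N},\qquad p_j=\frac{3(1-v_j)}{4-2v_j}\in\Big[\frac12,\frac9{14}\Big].$$
Independently draw a uniform label $y$, a sign $u$ with $P(u=1)=3/4$, and centered Bernoulli($p_j$) variables $\xi_j\in\{-p_j,1-p_j\}$ for $1\le j\le N$. The input is $(x_0,\xi_1,\dots,\xi_N)$ with $x_0=uy$. Then $\chi=4$.

Set $\xi_0=-1/3$, $t=1/(32N)$ and $b=t/12$. Define
$$g_j=bx_0\big(\tfrac14+\xi_j-t\xi_{j-1}\big),\qquad\mathcal F=\operatorname{conv}\{0,g_1,\dots,g_N\}.$$
Then $|g_j|\le b$, and the error set of $g_j$ is $B_j=\{u\xi_j<0\}$. Let $B_0$ be the whole space. The choice of $p_k$ gives $\mathbb E_{B_k}u=v_k$, so
$$A_{kj}:=\frac{\mathbb E_{B_k}[yg_j]}b=\frac{v_k}4+\frac{tv_k}3\,1_{j=1}+e_k\,(t1_{j=k+1}-1_{j=k}).$$
Here $e_0=0$, and $e_k=\mathbb E_{B_k}|\xi_k|\in[1/3,2/3]$ for $k\ge1$. For $0\le k<N$ it follows that
$$A_{k,k+1}\ge\tfrac1{16},\qquad A_{k,k+1}\ge A_{kj}+\tfrac t6\ \ (j\ne k+1),\qquad A_{i,k+1}\ge A_{k,k+1}+t\ \ (i<k).$$

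We have $|\ell'+\frac12|\le b/4$ on $[-b,b]$. So the derivative of the loss on $B_k$, from $g_{k+1}$ toward any other vertex of $\mathcal F$, is at least $bt/12-b^2/2>0$. Hence $g_{k+1}$ uniquely minimizes that loss.

By (5), the loss of $g_{k+1}$ on $B_k$ exceeds its loss on each earlier group by at least $bt/2-b^2/8>0$. Induction now gives $f_{k+1}=g_{k+1}$. Its gain is at least $b/32-b^2/8\ge b/64=1/(24576N)$. $\square$

### B.5 Proof for Corollary 4.5

Take $\kappa$ from Lemma 4.2 with $q=1$. Since $\|\theta\cdot x\|^2=(\theta\cdot\mu)^2+\sum_j\theta_j^2(1-\mu_j^2)$, we have
$$\|\theta\|_2^2/(1+M)\le\|\theta\cdot x\|^2\le(1+M)\|\theta\|_2^2.\tag{11}$$
Each $J_k$ is strictly convex, $J_{k+1}\ge J_k$, and $J_k(0)=\log2$. Hence $f_k=0$ implies $f_{k+1}=0$.

Suppose $f_{k+1}\ne0$, and let $u,v$ be the unit coefficient vectors of $f_k,f_{k+1}$. Both gains are nonnegative, so (5) gives $\mathbb E_B[u\cdot z]\ge2\omega$ for $B\in G_k$ and $\mathbb E_B[v\cdot z]\ge2\omega$ for $B\in G_{k+1}$. On the other hand, (7) and (10) give $\mathbb E[1_{B_k}u\cdot z]\le-\kappa^3\|u\cdot x\|/\chi$. Comparing $u$ and $v$ on $B_k$ and using (11), we obtain
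$$\|u-v\|_2\ge\vartheta:=\frac{\kappa^3}{\chi(1+M)},\qquad\text{so}\qquad\|u+v\|_2\le2-\frac{\vartheta^2}4.$$

Now test the coefficient vector $t(u+v)$, for $t>0$, in round $k$. By (5), (7) and (11),
$$a_k\ge t\omega\vartheta^2/4-\chi(1+M)t^2/2.$$
Optimizing $t$ gives $a_k\ge\omega^2\vartheta^4/(32\chi(1+M))$. Gains are nonincreasing in an exact run, so Theorem 4.1(b) gives $k=O_M(\log(1/\omega))$. $\square$

### B.6 Proof for Theorem 5.1

Fix any $K$ real features. A classifier $h:\{\pm1\}^d\to\{\pm1\}$ has test accuracy $(1+A_h(s))/2$, where Fourier expansion gives
$$A_h(s)=\sum_{|S|\text{ odd}}\hat h(S)\prod_{j\in S}\mu_js_j.$$
Let $r=\zeta^2D$, which is at least 2 when $c$ is small. For every nonempty $S$, we have $(r-1)^{|S|}\prod_{j\in S}\mu_j^2\le\zeta^2$. Hypercontractivity and Parseval give $\|A_h\|_r\le\zeta$. By Markov's inequality,
$$\Pr_s(|A_h(s)|>e\zeta)\le e^{-\zeta^2D}.\tag{12}$$

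If $h$ and $h'$ disagree on at most a fraction $u$ of the cube, Cauchy–Schwarz gives, for every $s$,
$$|A_h(s)-A_{h'}(s)|\le2\sqrt u\prod_j(1+\mu_j^2)^{1/2}\le2\sqrt u\,e^{M/2}.$$
Take $u=\zeta^2e^{-M}/4$, so that this bound equals $\zeta$.

Affine classifiers on the $K$ features have VC dimension at most $K+1$. They therefore have a $u$-cover of size at most $e^{C(K+1)}$, where $C=C(M,\zeta)$. Apply (12) to each element of the cover. Outside a fraction $\exp(C(K+1)-\zeta^2D)$ of the vectors $s$, every such classifier satisfies $A_h(s)\le(e+1)\zeta<4\zeta$.

Finally, Theorem 4.1(b) and Lemma 4.2 give $K\le1+C'cD$ with $C'=C'(M,q)$. Corollary 4.5 gives the same bound on the number of nonzero predictors under weight decay. For small enough $c$ and $D\ge1/c$, the exceptional fraction is at most $e^{-cD}$. $\square$

### B.7 Proof for Proposition 5.2

By induction, the earlier error sets in round $k$ are $\{z_i=-1\}$ for $i<k$. Consider a predictor $tx_j$.

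If $j<k$, its loss exceeds $\log2$ on $\{z_j=-1\}$ when $t>0$, and on the whole space when $t<0$. If $j\ge k$, it has the same loss in all groups. That loss is minimized at $t=\gamma_j$, where it equals the binary entropy of $(1+\mu_j)/2$. Hence $f_k=\gamma_kx_k$, and $a_k\ge\mu_k^2/2\ge18/d$.

For uniform $s$, the sum $V=\sum_{s_j=1}\mu_j^2$ has mean at least 18. Hoeffding's inequality gives $V\ge10$ outside an $e^{-\Omega(d)}$ fraction of $s$. A second application shows that $\operatorname{sign}(\sum_{s_j=1}\mu_jx_j)$ has error at most $e^{-V/2}\le e^{-5}<0.01$ in every environment. $\square$

### B.8 Proof for Theorem 5.3

All implied constants depend only on $M$. Write $\mu_*=D^{-1/2}$, which we may assume is small.

*Step 1: the error set reverses all features together.* Let $v=\mathbb E[1_{B_1}z]$. We claim that
$$\|v+\rho\mu\|_2=O(\mu_*^{1/5})\quad\text{for some }\rho=\Omega(1).\tag{13}$$
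This is a biased version of the familiar estimate for the degree-one Fourier coefficients of a regular halfspace [12, Ch. 5].

We have $v=\mathbb E[z\,h(\gamma\cdot z)]$, where $h(u)=1_{u<0}+\frac121_{u=0}$. Choose a smooth $h_t$ with values in $[0,1]$ that agrees with $h$ outside $[-t,t]$ and satisfies $|h_t'|=O(t^{-1})$ and $|h_t''|=O(t^{-2})$. Berry–Esseen gives $P(|\gamma\cdot z|\le t)=O(t+\mu_*)$. By (11) and Cauchy–Schwarz, replacing $h$ by $h_t$ changes $v$ by $O(\sqrt{t+\mu_*})$ in Euclidean norm.

Put $S_j=\gamma\cdot z-\gamma_jz_j$. Conditioning on $S_j$ and applying Taylor's theorem, with $\gamma_j=2\mu_j+O(\mu_j^3)$, gives
$$\begin{aligned}\mathbb E[z_jh_t(\gamma\cdot z)]&=\mu_j\mathbb Eh_t(\gamma\cdot z)+\tfrac{1-\mu_j^2}2\,\mathbb E[h_t(S_j+\gamma_j)-h_t(S_j-\gamma_j)]\\&=\mu_j\,\mathbb E[(h_t+2h_t')(\gamma\cdot z)]+O(\mu_j^2/t^2).\end{aligned}$$
The remainder vector has norm $O(\mu_*/t^2)$. Taking $t=\mu_*^{2/5}$ gives the approximation in (13) for some real $\rho$.

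By (7) and (10), $\gamma\cdot v\le-\kappa^3\|\gamma\cdot x\|/\chi$. Also $\|\gamma\cdot x\|\ge\gamma\cdot\mu\ge2$, while $\|\gamma\|_2$ and $\gamma\cdot\mu$ are $O(1)$. These bounds force $\rho=\Omega(1)$.

*Step 2: feasible predictors have a small mean margin.* The zero predictor has accuracy $1/2$. For any other linear $f$ with $J_2(f)\le\log2$, let $\theta$ be its unit coefficient vector. By (5), $\theta\cdot v\ge0$, so (13) gives
$$\theta\cdot\mu\le O(\mu_*^{1/5})\le1/10.\tag{14}$$
The accuracy of $f$ is at most $P(\theta\cdot z\ge0)$.

*Part (a).* Couple $z$ with uniform signs $z'$, independently across coordinates, so that $z_j-z_j'$ equals 2 with probability $\mu_j/2$ and 0 otherwise. Then $\theta\cdot(z-z')$ has mean at most $1/10$ and variance at most $2\sum_j\theta_j^2\mu_j\le2\mu_*$. Its fourth central moment is at most $8\mu_*+12\mu_*^2$.

We distinguish two cases, using a small absolute constant $\nu>0$.

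First suppose that at most one coordinate has $|\theta_j|>\nu$. Let $W$ be the part of $\theta\cdot(z-z')$ coming from coordinates with $|\theta_j|\le\nu$. By Bennett's inequality, $P(W-\mathbb EW>1/20)\le(C\mu_*/\nu)^{1/(40\nu)}$ for an absolute constant $C$. For $\nu=1/80$ this is $O(\mu_*^2)$.

The same tail bound holds in the remaining case, so we can finish both together. Let $H=\{j:|\theta_j|>\nu\}$, which has at most $\nu^{-2}$ elements. Then $\mathbb EW\le1/10+O(\mu_*)\le3/20$. Let $z''$ agree with $z$ on $H$ and with $z'$ elsewhere. We obtain
$$P(\theta\cdot z\ge0)\le P(\theta\cdot z''\ge-\tfrac15)+O(\mu_*^2).$$
The laws of $z''$ and $z'$ are within $O(\mu_*)$ in total variation. Put $\pi=P(|\theta\cdot z'|\le1/5)$, so that $P(\theta\cdot z'\ge-1/5)=(1+\pi)/2$. If $\pi\le0.49$, the accuracy is below $3/4$ for small $\mu_*$. It remains to treat $\pi>0.49$.

Order the coordinates so that $|\theta_1|\ge|\theta_2|\ge\cdots$.

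- If $|\theta_3|>1/5$, the sign patterns of the first three terms that land in an interval of length $2/5$ form an antichain. Hence $\pi\le3/8$.
- Suppose $|\theta_2|\le1/5$, and write $\sigma^2=1-\theta_1^2$. If $|\theta_1|\ge0.8$, symmetry and Chebyshev's inequality give $\pi\le\sigma^2/(2(|\theta_1|-0.2)^2)\le1/2$, and Berry–Esseen applied to the other coordinates does not improve this uniformly. We therefore use a direct bound. For $|\theta_1|\ge0.82$, the Chebyshev bound is below $0.43$. For $|\theta_1|<0.82$, we have $\sigma>0.57$, and conditioning on $z_1'$ gives
$$\pi\le\frac{0.4}{\sqrt{2\pi_0}\,\sigma}\exp\Big(-\frac{(|\theta_1|-0.2)_+^2}{2\sigma^2}\Big)+\frac{0.224}\sigma,$$
where $\pi_0=3.14\ldots$ is the circle constant. The right side is below $0.49$ on each of the intervals with endpoints $0,0.6,0.68,0.73,0.77,0.8,0.82$, as one sees by using the left endpoint in the exponential and the right endpoint in the prefactor $1/\sigma$.

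So $|\theta_2|>1/5\ge|\theta_3|$. The three distinct levels $-(|\theta_1|+|\theta_2|)$, $\pm(|\theta_1|-|\theta_2|)$ and $|\theta_1|+|\theta_2|$ of the first two terms are separated by more than $2/5$. Let $\sigma^2=\sum_{j>2}\theta_j^2$.*The draft above is superseded by the complete version below. Its unfinished case analysis for Theorem 5.3(a) contained an invalid numerical check. That part is now stated with error $O(D^{-1/2})$ and proved directly.*

---

# Feature Augmented Training Runs Out of Signal After Logarithmically Many Rounds

## Abstract

Rich feature learning methods such as FeAT and Bonsai prepare a model for out-of-distribution (OOD) generalization by training it, round after round, on the mistakes of its earlier predictors. The hope is that the rounds continue until every useful feature has been collected. We show that when the classes overlap, the number of rounds that beat the zero predictor by $\delta$ is bounded *independently of the number of features*. It is $O(1/\delta)$ for every convex model class. It is $O(\log(1/\delta))$ for anti-concentrated linear classes and for weight-decayed two-layer ReLU networks of unrestricted width. Examples attain both orders.

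Consequently, there are tasks with $d$ independent features on which an invariant classifier has 99% accuracy, while no linear head on FeAT's features exceeds 51% OOD unless FeAT resolves loss differences of size $e^{-\Omega(d)}$. The cause is the learner's ability to combine features. Restricted to one feature per round, the same algorithm collects all $d$.

## 1 Introduction

OOD objectives are usually applied to a pre-trained representation, and their success depends on what it contains. Chen et al. [1] analyzed this dependence in a model with one invariant and one spurious feature. They showed that empirical risk minimization (ERM) learns both, and argued that IRMv1 mainly selects among features that are already present.

They therefore proposed Feature Augmented Training (FeAT), which aims to collect all potentially useful features in advance. Like the earlier Bonsai algorithm [2], FeAT trains each new predictor by distributionally robust optimization (DRO) over the error sets of the previous ones. Neither paper proves how many features this can deliver. Almost all of their experiments use two or three rounds, and [2] reports that a third round hurts on Camelyon17. This leads to our question:

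> *For how many rounds can a model's own mistakes supply a training signal, and is that enough to collect the features needed out of distribution?*

First, we prove that the signal decays at a dimension-free rate on every distribution with overlapping classes (Theorem 4.1). The decay is geometric for linear models, bounded-degree polynomial networks and weight-decayed ReLU networks, under the conditions stated there. We also solve FeAT exactly on a family that includes the two-bit model, where it succeeds and matches the logarithmic bound (Theorem 4.3).

Second, we turn the decay into an OOD lower bound. With $d$ comparable weak features, a representation needs dimension $\Omega(d)$, so FeAT needs exponentially fine resolution (Theorem 5.1). For linear models, FeAT's own accuracy test can halt it right after the ERM round, even at infinite precision (Theorem 5.3).

## 2 Related Work

**Rich Feature Learning.** Bao et al. [3] prove that a single split into correct and incorrect predictions can reverse an unstable correlation. They leave the iterated procedure to future work. Zhang et al. [2] iterate the split and show that a round finds new features *if* it improves on the DRO value of the old ones. FeAT [1] adds a shared featurizer and a retention loss. We know of no earlier bound on the number of productive rounds of either method.

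**Limits of Pre-training.** Ye et al. [4] and Yang et al. [5] exhibit features that supervised pre-training misses. Lin et al. [6] show that pooled data cannot identify which features are invariant, an idea we use in Section 5. Rich features are meant to avoid these obstacles by keeping all candidates. Our results limit that remedy.

**Cutting Planes and Boosting.** We view FeAT as a cutting-plane method [7]. Combining a deep cut with curvature is a classical way to obtain $1/k$ and geometric rates [8, 9], and Proposition 4.4 is in the spirit of the slow instances for LPBoost [10]. Our observation is that class overlap makes error sets supply both ingredients, with constants that do not depend on the dimension.

## 3 Preliminaries and Problem Definition

**Notations.** $P$ is the pooled training distribution of $(x,y)$, with $y\in\{\pm1\}$. We work with population losses and write $\|f\|^2=\mathbb E f(x)^2$, $\mathbb E_B=\mathbb E[\,\cdot\mid B]$, $\ell(u)=\log(1+e^{-u})$ and $\operatorname{sign}(0)=1$. Class overlap is measured by
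$$\eta(x)=\min_y P(y\mid x),\qquad \chi=\mathbb E[1/\eta(x)].$$
We assume $\chi<\infty$. For example, 25% random label noise gives $\chi\le4$.

**FeAT objective.** A *group* is either the whole sample space or the error set $\{y\ne h(x)\}$ of a classifier $h$. Fix a class $\mathcal F\ni0$ of square-integrable predictors and a convex regularizer $R\ge0$ with $R(0)=0$. By default $R=0$. Round $k$ chooses $f_k\in\mathcal F$ to minimize
$$J_k(f)=\max_{B\in G_k}\mathbb E_B\,\ell(yf(x))+R(f).\tag{1}$$
The family $G_1$ contains only the whole space, so round 1 is ERM. FeAT sets $G_{k+1}=G_k\cup\{B_k\}$, where $B_k$ is the error set of $\operatorname{sign}f_k$. Bonsai also adds the complement of $B_k$, which is again a group. Theorem 4.1 allows any finitely many additional groups per round.

A run is *$\varepsilon$-accurate* if $J_k(f_k)\le\inf_{\mathcal F}J_k+\varepsilon$ for all $k$, and *exact* if $\varepsilon=0$.

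**Retention.** The full objective of [1] writes $f_k=w_k\cdot\varphi$ and adds losses on $w_i\cdot\varphi$ for the frozen heads $w_1,\dots,w_{k-1}$. It reduces to (1) when $\mathcal F$ is a linear space and $\varphi$ ranges over $\mathcal F^m$ with $m\ge k$. Indeed, given $g\in\mathcal F$, choose a unit vector $w$ orthogonal to the frozen heads. The pair $(w,\ \varphi+w(g-w\cdot\varphi))$ computes $g$ and leaves every retention loss unchanged. Thus an $\varepsilon$-minimizer of the full objective gives an $\varepsilon$-minimizer of $J_k$.

**Definition 3.1.** The *gain* of round $k$ is $a_k=\log2-J_k(f_k)$, its improvement over the zero predictor. For $\delta\in(0,1)$, the number of *productive rounds* is $K(\delta)=\sup\{K:a_1,\dots,a_K\ge\delta\}$.

The objectives $J_k$ increase with $k$. So in every round after $K(\delta)$, the zero predictor is already $(\delta+\varepsilon)$-optimal.

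**Data model.** For OOD statements we extend the two-bit model [11, 1] to $d$ bits, omitting the label-independent noise patch.

**Definition 3.2.** The label $y$ is uniform, and $x_j=yz_j$ for $j\le d$. The signs $z_j$ are independent of each other and of $y$. Fix $\mu\in(0,1)^d$, and let $P$ be the law with $\mathbb Ez_j=\mu_j$. We write
$$\gamma_j=\log\frac{1+\mu_j}{1-\mu_j},\qquad D=\frac1{\max_j\mu_j^2},$$
and let $M$ be an upper bound on $\sum_j\mu_j^2/(1-\mu_j^2)$.

The Bayes logit is $\gamma\cdot x$. If all $\mu_j=\Theta(d^{-1/2})$, then $M=O(1)$ and $D=\Theta(d)$.

## 4 Theoretical Understanding of Feature Augmentation

### 4.1 The Signal Decays at a Dimension-Free Rate

We say that $\mathcal F$ has *small-ball constant* $\kappa\in(0,1]$ if $P(|f|\ge\kappa\|f\|)\ge\kappa$ for all $f\in\mathcal F$.

**Theorem 4.1.** *Consider any distribution with $\chi<\infty$ and any $\varepsilon$-accurate run of FeAT or Bonsai.*

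*(a) If $\mathcal F$ is convex and $\varepsilon\le\delta^2/(16\chi^3)$, then $K(\delta)\le1+16\chi^3/\delta$.*

*(b) Let $\mathcal F$ be a linear space and $R$ a seminorm. Assume one of the following:*

- *$\mathcal F$ has small-ball constant $\kappa$. In this case set $c=\kappa^6/(8\chi^4)$.*
- *$R(f)\ge\omega\|f\|$ on $\mathcal F$ for some $\omega\in(0,1]$. In this case set $c=\omega^2/(2\chi^4)$.*

*If $\varepsilon\le c\delta/3$, then*
$$K(\delta)\le1+\frac2c\log\frac1\delta .$$

The proof is in Appendix B.1. The predictor $f_{k+1}$ must be useful on a set where $f_k$ is always wrong, so the two must differ. Because the classes overlap, every group sees this difference. Their average therefore gains from the curvature of the loss on all groups at once. It would beat $f_k$ in round $k$ unless $a_{k+1}$ were noticeably smaller than $a_k$.

The proof compares $f_k$ only with $(f_k+f_{k+1})/2$ and $2f_k$. For other architectures, $\varepsilon$-accuracy can thus be replaced by the condition that neither competitor improves $J_k$ by more than $\varepsilon$.

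The second case of (b) covers ReLU networks $\sum_rv_r\max(0,w_r\cdot x)$ of unrestricted width on the unit ball. Weight decay $\frac\omega2\sum_r(v_r^2+\|w_r\|_2^2)$ induces the seminorm $R(f)=\omega\inf\sum_r|v_r|\|w_r\|_2\ge\omega\|f\|$, where the infimum is over networks computing $f$.

The first case covers the CNN of [1] with activation $t\mapsto t^q$. At sufficient width, that network computes exactly the homogeneous polynomials of degree $q$, and the next lemma applies.

**Lemma 4.2.** *In Definition 3.2, $\chi\le2+e^{4M}$. Polynomials of degree at most $q$ have small-ball constant $\kappa=9^{-q}e^{-M/2}/4$.*

### 4.2 Both Orders Are Attained

**Theorem 4.3.** *In Definition 3.2, suppose that $\gamma_k>\sum_{j>k}\gamma_j$ for every $k$ and that $\sum_j\mu_j/(1+\mu_j)\le1$. Exact FeAT over linear predictors returns*
$$f_k(x)=\sum_{j\ge k}\gamma_jx_j\qquad(1\le k\le d+1).$$
*For $\gamma_j=2^{-j}$, we may take $M=1$, and $K(\delta)\ge\min\{d,\lfloor\frac12\log_2\frac1\delta-\frac52\rfloor\}$.*

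For two bits of unequal strength, ordered by strength, both hypotheses always hold. Round 1 then follows the stronger bit, round 2 isolates the weaker bit, and round 3 returns zero. So FeAT provably works in the model that motivated it.

**Proposition 4.4.** *For every $N$, there are a distribution with $\chi=4$ and a convex class on which exact FeAT has $K(1/(24576N))\ge N$.*

### 4.3 Weight Decay Stops Augmentation Exactly

Training a fresh two-layer linear network with weight decay induces the penalty $\omega\|\theta\|_2$ on the predictor $\theta\cdot x$. In this case the late predictors vanish, so rescaling cannot recover them.

**Corollary 4.5.** *In Definition 3.2, take linear predictors with $R(\theta\cdot x)=\omega\|\theta\|_2$, where $0<\omega\le1/2$. An exact run has $f_k=0$ for all $k>C\log(1/\omega)$, where $C$ depends only on $M$.*

## 5 Limitations of FeAT for OOD Generalization

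### 5.1 Exponentially Fine Resolution Is Necessary

Assume all $\mu_j<2/3$. Let $s\in\{\pm1\}^d$ mark bit $j$ as invariant if $s_j=1$ and spurious otherwise.

- In a *training environment*, invariant bits have $\mathbb Ez_j=\mu_j$, and each spurious bit has mean $\mu_j/2$ or $3\mu_j/2$. All combinations occur with equal weight, so the pooled distribution is $P$ for every $s$.
- The *test environment* reverses the spurious correlations: $\mathbb Ez_j=s_j\mu_j$.

Pre-training sees only $P$, so we fix a run that does not depend on $s$. In round $K$, the FeAT objective involves $\varphi$ only through $w_1\cdot\varphi,\dots,w_K\cdot\varphi$. We call these its *learned features*. The next theorem allows them to be arbitrary functions, so it does not matter how retention has modified them.

**Theorem 5.1.** *Fix $M$, $q$ and $\zeta\in(0,1/4)$. There is $c>0$ such that the following holds whenever $D\ge1/c$. Let $\mathcal F$ be a linear space of polynomials of degree at most $q$, and let $\delta\ge e^{-cD}$. Stop a $c\delta$-accurate run after its $K(\delta)$ productive rounds. For all but an $e^{-cD}$ fraction of the vectors $s$, every affine classifier on the learned features has test accuracy at most $1/2+2\zeta$.*

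*The same conclusion holds for all the predictors of Corollary 4.5 taken together, if $\omega\ge e^{-cD}$.*

The classifier may be chosen with full knowledge of the test environment. The bound therefore applies to every OOD objective that trains a linear head on these features.

It also limits any possible guarantee for FeAT at optimization tolerance $\varepsilon$. One valid run solves each round exactly until the optimal gain falls below $\varepsilon$, and then returns zero. Hence a guarantee for all $\varepsilon$-accurate runs requires $\varepsilon<e^{-cD}$.

### 5.2 A Weaker Learner Succeeds

**Proposition 5.2.** *Let $\mu_1>\dots>\mu_d$ lie in $[6/\sqrt d,7/\sqrt d]$, with $d$ large. Exact FeAT over the nonconvex class $\{tx_j:t\in\mathbb R,\ j\le d\}$ returns $f_k=\gamma_kx_k$, with gain at least $18/d$, for every $k\le d$. For all but an $e^{-\Omega(d)}$ fraction of $s$, an invariant linear classifier on these features has test accuracy above 99%.*

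On the same tasks, Theorem 5.1 caps accuracy at 51% for the full linear class, even with a threshold as small as $\delta=e^{-c'd}$ for some constant $c'>0$. The property of ERM identified in [1], that it learns the features simultaneously, is thus an obstacle to augmentation.

### 5.3 The Termination Check

Algorithm 1 of [1] drops a round's head and stops if its training accuracy is below a threshold $p$. This test ignores the scale of $f_k$, so we treat it separately.

**Theorem 5.3.** *In Definition 3.2, assume $\|\mu\|_2\ge1$, and let $f_1=\gamma\cdot x$ be the ERM solution.*

*(a) Every linear predictor with $J_2(f)\le\log2$ has training accuracy at most $3/4+O(D^{-1/2})$.*

*(b) If every value among the $\mu_j$ occurs at least $b$ times, the exact linear minimizer of $J_2$ has training accuracy at most $1/2+O(b^{-1/2}+D^{-1/10})$.*

*The implied constants depend only on $M$.*

So for $p>3/4$ and large $D$, linear FeAT keeps only its first head, however precisely it solves round 2. Part (b) gives instances with the same outcome for every $p>1/2$.

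## 6 Conclusions

DRO on a model's own error sets exhausts its signal at a rate set by class overlap and the regularity of the model class, regardless of how many features the data contain. The resulting number of rounds suffices for two features but falls exponentially short for many comparable ones. In the $d$-bit model, limiting what each round can fit removes the obstruction.

## References

[1] Y. Chen, W. Huang, K. Zhou, Y. Bian, B. Han, J. Cheng. Understanding and improving feature learning for out-of-distribution generalization. NeurIPS, 2023.

[2] J. Zhang, D. Lopez-Paz, L. Bottou. Rich feature construction for the optimization-generalization dilemma. ICML, 2022.

[3] Y. Bao, S. Chang, R. Barzilay. Predict then interpolate: A simple algorithm to learn stable classifiers. ICML, 2021.

[4] H. Ye, J. Zou, L. Zhang. Freeze then train: Towards provable representation learning under spurious correlations and feature noise. arXiv:2210.11075.

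[5] X. Yang, J. Zhang, L. Bottou. These are not all the features you are looking for: A fundamental bottleneck in supervised pretraining. arXiv:2506.18221.

[6] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.

[7] J. E. Kelley. The cutting-plane method for solving convex programs. J. SIAM, 1960.

[8] J. Guélat, P. Marcotte. Some comments on Wolfe's "away step". Math. Programming, 1986.

[9] C. H. Teo, S. V. N. Vishwanathan, A. Smola, Q. Le. Bundle methods for regularized risk minimization. JMLR, 2010.

[10] M. Warmuth, K. Glocer, G. Rätsch. Boosting algorithms for maximizing the soft margin. NIPS, 2007.

[11] P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.

[12] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

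[14] I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics, 2010.

## A Limitations and Future Directions

- The results concern near-minimizers of population objectives. They do not describe features that a particular optimizer preserves although the objective does not require them.
- Only the orders in $\delta$ are shown to be sharp. The constants are too large to predict practical round counts. They grow exponentially in $M$, so Section 5 concerns many individually weak features.
- With exact arithmetic, no regularizer and no effective stopping rule, FeAT could keep rescaling exponentially small predictors. We do not bound their span.
- The lightweight variant iFeAT, used in the experiments of [1], keeps only the latest error set and is not covered. On that set the label equals $-\operatorname{sign}f_{k-1}$, so its augmentation term asks only for the previous classifier reversed.

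## B Proofs for Theoretical Results

We use three standard results.

- **Hypercontractivity** [12, Chs. 9–10]. For uniform signs $s$ and $r\ge2$, we have $\|\sum_Sc_S\prod_{j\in S}s_j\|_r^2\le\sum_S(r-1)^{|S|}c_S^2$.
- **Covering** [13]. Under any distribution, a class of VC dimension $V$ has a cover of radius $u$ in disagreement probability with at most $e(V+1)(2e/u)^V$ elements.
- **Berry–Esseen** [14]. For independent centered $X_j$ with total variance 1, the distribution function of $\sum_jX_j$ is within $0.56\sum_j\mathbb E|X_j|^3$ of the standard normal one.

### B.1 Proof for Theorem 4.1

Let $\tau(u)=\tanh(u/2)$. The loss satisfies
$$\log2-\ell(u)=\log(1+\tau(u))\le\tau(u),\tag{2}$$
$$\log2-\ell(2u)\ge2(\log2-\ell(u))-\tau(u)^2,\tag{3}$$
$$\ell\Big(\frac{u+v}2\Big)\le\frac{\ell(u)+\ell(v)}2-\frac{(\tau(u)-\tau(v))^2}8,\tag{4}$$
$$0\le\ell(u)-\log2+u/2\le u^2/8.\tag{5}$$
Inequality (3) follows from $1+\tau(2u)=(1+\tau(u))^2/(1+\tau(u)^2)$, and (5) from $0\le\ell''\le1/4$. For (4), put $\alpha=(1+\tau(u))/2$ and $\beta=(1+\tau(v))/2$. The Jensen gap equals $-\log A$, where $A=\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}$. Since $A^2\le1-(\alpha-\beta)^2$, the gap is at least $(\alpha-\beta)^2/2$.

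For any function $h(x)$, Cauchy–Schwarz gives
$$(\mathbb E|h|)^2\le\chi\,\mathbb E[\eta h^2].\tag{6}$$
Every group $B$ contains at least one of $(x,1)$ and $(x,-1)$ for each $x$. Hence
$$P(B)\ge\mathbb E\eta\ge1/\chi,\qquad \mathbb E[\eta|h|]\le\mathbb E[1_B|h|]\le\mathbb E_B|h|\le\chi\mathbb E|h|.\tag{7}$$

**Lemma B.1.** *If $\mathcal F$ is convex and $a_{k+1}\ge0$, then*
$$\Big(\mathbb E[\eta|\tau(f_k)|]+\frac{a_{k+1}+R(f_{k+1})}\chi\Big)^2\le4\chi\,(a_k-a_{k+1}+2\varepsilon).\tag{8}$$
*If $\mathcal F$ is linear and $R$ is a seminorm, then for every $k$,*
$$\chi\|\tau(f_k)\|^2\ge a_k-\varepsilon.\tag{9}$$

*Proof.* Write $f=f_k$, $g=f_{k+1}$ and $\Delta=\tau(g)-\tau(f)$. Apply (4) and (7) in each group, using that $\tau$ is odd, $R$ is convex and $J_k\le J_{k+1}$. This gives
$$J_k(f)-\varepsilon\le J_k\Big(\frac{f+g}2\Big)\le\frac{J_k(f)+J_{k+1}(g)}2-\frac18\mathbb E[\eta\Delta^2].$$
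By (6), we obtain $(\mathbb E|\Delta|)^2\le4\chi(a_k-a_{k+1}+2\varepsilon)$.

Since $B_k\in G_{k+1}$, (2) gives $\mathbb E_{B_k}[y\tau(g)]\ge a_{k+1}+R(g)$. On $B_k$ we have $y\tau(f)=-|\tau(f)|$. Therefore, by (7),
$$\mathbb E|\Delta|\ge\mathbb E[1_{B_k}y\Delta]\ge\frac{a_{k+1}+R(g)}\chi+\mathbb E[\eta|\tau(f)|].$$
This proves (8).

For (9), combine (3), (7) and $R(2f)=2R(f)$:
$$a_k+\varepsilon\ge\log2-J_k(2f)\ge2a_k-\chi\|\tau(f)\|^2.\qquad\square$$

Now suppose $a_1,\dots,a_K\ge\delta$, and let $k<K$. All gains are at most $\log2<1$.

*Part (a).* Put $c=1/(8\chi^3)$. By (8),
$$a_k-a_{k+1}\ge2ca_{k+1}^2-2\varepsilon\ge ca_{k+1}^2.$$
Hence $1/a_{k+1}-1/a_k\ge c/(1+ca_{k+1})\ge c/2$. Summing gives $1/\delta\ge(K-1)c/2$.

*Part (b).* Suppose first that $\mathcal F$ has small-ball constant $\kappa$. For $f\in\mathcal F$, let $S=\{|f|\ge\kappa\|f\|\}$. By (6), $\mathbb E[\eta1_S]\ge\kappa^2/\chi$.

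Both $\tau$ and $u\mapsto\tau(\sqrt u)^2$ are concave on $[0,\infty)$. For the latter, the derivative is the product of the positive decreasing functions $\tau(\sqrt u)/\sqrt u$ and $\tau'(\sqrt u)$. So on $S$, Jensen's inequality gives $|\tau(f)|\ge\kappa\tau(\|f\|)\ge\kappa\|\tau(f)\|$. It follows that
$$\mathbb E[\eta|f|]\ge\frac{\kappa^3}\chi\|f\|,\qquad\mathbb E[\eta|\tau(f)|]\ge\frac{\kappa^3}\chi\|\tau(f)\|.\tag{10}$$
In the regularized case, use instead $R(f_{k+1})\ge\omega\|f_{k+1}\|\ge2\omega\|\tau(f_{k+1})\|$.

Let $m=\min(a_k,a_{k+1})$. In either case, (8) and (9) give
$$a_k-a_{k+1}+2\varepsilon\ge2c(m-\varepsilon).$$
Since $c\le1/2$ and $3\varepsilon\le cm$, we get $a_k-a_{k+1}\ge cm>0$. Thus $m=a_{k+1}$ and $a_k\ge(1+c)a_{k+1}$. Therefore $\delta\le(1+c)^{-(K-1)}$, and $\log(1+c)\ge c/2$ finishes the proof. $\square$

### B.2 Proof for Lemma 4.2

We have $1/\eta=1+e^{|\gamma\cdot z|}\le1+e^{\gamma\cdot z}+e^{-\gamma\cdot z}$. Direct calculation gives
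$$\mathbb Ee^{-\gamma_jz_j}=1,\qquad \mathbb Ee^{\gamma_jz_j}=1+\frac{4\mu_j^2}{1-\mu_j^2}.$$
Independence yields $\chi\le2+e^{4M}$.

Relative to the uniform measure $U$, the density of $x$ is
$$w(x)=\tfrac12\prod_j(1+\mu_jx_j)+\tfrac12\prod_j(1-\mu_jx_j).$$
By AM–GM, $w\ge\prod_j(1-\mu_j^2)^{1/2}\ge e^{-M/2}$. Also $\mathbb E_Uw^2\le\prod_j(1+\mu_j^2)\le e^M$.

For $f$ of degree at most $q$, hypercontractivity gives $\mathbb E_Uf^4\le9^q(\mathbb E_Uf^2)^2$. Cauchy–Schwarz then gives $\|f\|^2\le3^qe^{M/2}\mathbb E_Uf^2$. By Paley–Zygmund, the event $f^2\ge\frac12\mathbb E_Uf^2$ has $U$-probability at least $9^{-q}/4$, hence $P$-probability at least $\kappa$. On this event, $f^2\ge\|f\|^2/(2\cdot3^qe^{M/2})\ge\kappa^2\|f\|^2$. $\square$

### B.3 Proof for Theorem 4.3

We use induction on $k$. Since $\gamma_i>\sum_{j>i}\gamma_j$, the earlier error sets are $B_i=\{z_i=-1\}$ for $i<k$. Put $\lambda_i=\mu_i/(1+\mu_i)$, and form the probability measure
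$$Q=\Big(1-\sum_{i<k}\lambda_i\Big)P+\sum_{i<k}\lambda_iP(\cdot\mid B_i).$$
For $i<k$, we have $\mathbb E_Qz_i=(1-\lambda_i)\mu_i-\lambda_i=0$. Under $Q$, and in every group, the block $(z_j)_{j\ge k}$ keeps its original law and is independent of the earlier coordinates.

Consider the strictly convex function $L_Q(\theta)=\mathbb E_Q\ell(\theta\cdot z)$ at $\theta^*=(0,\dots,0,\gamma_k,\dots,\gamma_d)$. Its first $k-1$ partial derivatives vanish by independence and zero means. The others vanish because $\theta^*\cdot x$ is the Bayes logit given $(x_j)_{j\ge k}$ under $P$. So $\theta^*$ is the unique minimizer of $L_Q$.

We have $J_k\ge L_Q$, with equality at $\theta^*$, where all group losses agree. Thus $\theta^*$ is also the unique minimizer of $J_k$.

For $k\le d$, its gain is at least that of $\gamma_kx_k$, which is at least $\mu_k^2/2$ by Pinsker's inequality. If $\gamma_j=2^{-j}$, then $2^{-j-2}\le\mu_j\le2^{-j-1}$. The hypotheses hold, $M=1$ is valid, and $a_k\ge2^{-2k-5}$. $\square$

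### B.4 Proof for Proposition 4.4

For $0\le j\le N$, put
$$v_j=\frac12-\frac j{4N},\qquad p_j=\frac{3(1-v_j)}{4-2v_j}\in\Big[\frac12,\frac9{14}\Big].$$
Independently draw a uniform label $y$, a sign $u$ with $P(u=1)=3/4$, and centered Bernoulli($p_j$) variables $\xi_j\in\{-p_j,1-p_j\}$ for $1\le j\le N$. The input is $(x_0,\xi_1,\dots,\xi_N)$ with $x_0=uy$. Then $\chi=4$.

Set $\xi_0=-1/3$, $t=1/(32N)$ and $b=t/12$. Define
$$g_j=bx_0\big(\tfrac14+\xi_j-t\xi_{j-1}\big),\qquad\mathcal F=\operatorname{conv}\{0,g_1,\dots,g_N\}.$$
Then $|g_j|\le b$, and the error set of $g_j$ is $B_j=\{u\xi_j<0\}$. Let $B_0$ be the whole space. The choice of $p_k$ gives $\mathbb E_{B_k}u=v_k$, so
$$A_{kj}:=\frac{\mathbb E_{B_k}[yg_j]}b=\frac{v_k}4+\frac{tv_k}3\,1_{j=1}+e_k\,(t1_{j=k+1}-1_{j=k}).$$
Here $e_0=0$, and $e_k=\mathbb E_{B_k}|\xi_k|\in[1/3,2/3]$ for $k\ge1$. For $0\le k<N$ it follows that
$$A_{k,k+1}\ge\tfrac1{16},\qquad A_{k,k+1}\ge A_{kj}+\tfrac t6\ \ (j\ne k+1),\qquad A_{i,k+1}\ge A_{k,k+1}+t\ \ (i<k).$$

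We have $|\ell'+\frac12|\le b/4$ on $[-b,b]$. So the derivative of the loss on $B_k$, from $g_{k+1}$ toward any other vertex of $\mathcal F$, is at least $bt/12-b^2/2>0$. Hence $g_{k+1}$ uniquely minimizes that loss.

By (5), the loss of $g_{k+1}$ on $B_k$ exceeds its loss on each earlier group by at least $bt/2-b^2/8>0$. Induction now gives $f_{k+1}=g_{k+1}$. Its gain is at least $b/32-b^2/8\ge b/64=1/(24576N)$. $\square$

### B.5 Proof for Corollary 4.5

Take $\kappa$ from Lemma 4.2 with $q=1$. Since $\|\theta\cdot x\|^2=(\theta\cdot\mu)^2+\sum_j\theta_j^2(1-\mu_j^2)$, we have
$$\|\theta\|_2^2/(1+M)\le\|\theta\cdot x\|^2\le(1+M)\|\theta\|_2^2.\tag{11}$$
Each $J_k$ is strictly convex, $J_{k+1}\ge J_k$, and $J_k(0)=\log2$. Hence $f_k=0$ implies $f_{k+1}=0$.

Suppose $f_{k+1}\ne0$, and let $u,v$ be the unit coefficient vectors of $f_k,f_{k+1}$. Both gains are nonnegative, so (5) gives $\mathbb E_B[u\cdot z]\ge2\omega$ for $B\in G_k$ and $\mathbb E_B[v\cdot z]\ge2\omega$ for $B\in G_{k+1}$. On the other hand, (7) and (10) give $\mathbb E[1_{B_k}u\cdot z]\le-\kappa^3\|u\cdot x\|/\chi$. Comparing $u$ and $v$ on $B_k$ and using (11), we obtain
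$$\|u-v\|_2\ge\vartheta:=\frac{\kappa^3}{\chi(1+M)},\qquad\text{so}\qquad\|u+v\|_2\le2-\frac{\vartheta^2}4.$$

Now test the coefficient vector $t(u+v)$, for $t>0$, in round $k$. By (5), (7) and (11),
$$a_k\ge t\omega\vartheta^2/4-\chi(1+M)t^2/2.$$
Optimizing $t$ gives $a_k\ge\omega^2\vartheta^4/(32\chi(1+M))$. Gains are nonincreasing in an exact run, so Theorem 4.1(b) gives $k=O_M(\log(1/\omega))$. $\square$

### B.6 Proof for Theorem 5.1

Fix any $K$ real features. A classifier $h:\{\pm1\}^d\to\{\pm1\}$ has test accuracy $(1+A_h(s))/2$, where Fourier expansion gives
$$A_h(s)=\sum_{|S|\text{ odd}}\hat h(S)\prod_{j\in S}\mu_js_j.$$
Let $r=\zeta^2D$, which is at least 2 when $c$ is small. For every nonempty $S$, we have $(r-1)^{|S|}\prod_{j\in S}\mu_j^2\le\zeta^2$. Hypercontractivity and Parseval give $\|A_h\|_r\le\zeta$. By Markov's inequality,
$$\Pr_s(|A_h(s)|>e\zeta)\le e^{-\zeta^2D}.\tag{12}$$

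If $h$ and $h'$ disagree on at most a fraction $u$ of the cube, Cauchy–Schwarz gives, for every $s$,
$$|A_h(s)-A_{h'}(s)|\le2\sqrt u\prod_j(1+\mu_j^2)^{1/2}\le2\sqrt u\,e^{M/2}.$$
Take $u=\zeta^2e^{-M}/4$, so that this bound equals $\zeta$.

Affine classifiers on the $K$ features have VC dimension at most $K+1$. They therefore have a $u$-cover of size at most $e^{C(K+1)}$, where $C=C(M,\zeta)$. Apply (12) to each element of the cover. Outside a fraction $\exp(C(K+1)-\zeta^2D)$ of the vectors $s$, every such classifier satisfies $A_h(s)\le(e+1)\zeta<4\zeta$.

Finally, Theorem 4.1(b) and Lemma 4.2 give $K\le1+C'cD$ with $C'=C'(M,q)$. Corollary 4.5 gives the same bound on the number of nonzero predictors under weight decay. For small enough $c$ and $D\ge1/c$, the exceptional fraction is at most $e^{-cD}$. $\square$

### B.7 Proof for Proposition 5.2

By induction, the earlier error sets in round $k$ are $\{z_i=-1\}$ for $i<k$. Consider a predictor $tx_j$.

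If $j<k$, its loss exceeds $\log2$ on $\{z_j=-1\}$ when $t>0$, and on the whole space when $t<0$. If $j\ge k$, it has the same loss in all groups. That loss is minimized at $t=\gamma_j$, where it equals the binary entropy of $(1+\mu_j)/2$. Hence $f_k=\gamma_kx_k$, and $a_k\ge\mu_k^2/2\ge18/d$.

For uniform $s$, the sum $V=\sum_{s_j=1}\mu_j^2$ has mean at least 18. Hoeffding's inequality gives $V\ge10$ outside an $e^{-\Omega(d)}$ fraction of $s$. A second application shows that $\operatorname{sign}(\sum_{s_j=1}\mu_jx_j)$ has error at most $e^{-V/2}\le e^{-5}<0.01$ in every environment. $\square$

### B.8 Proof for Theorem 5.3

All implied constants depend only on $M$. Write $\mu_*=D^{-1/2}$, which we may assume is small.

*Step 1: the error set reverses all features together.* Let $v=\mathbb E[1_{B_1}z]$. We claim that
$$\|v+\rho\mu\|_2=O(\mu_*^{1/5})\quad\text{for some }\rho=\Omega(1).\tag{13}$$
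This is a biased version of the familiar estimate for the degree-one Fourier coefficients of a regular halfspace [12, Ch. 5].

We have $v=\mathbb E[z\,h(\gamma\cdot z)]$, where $h(u)=1_{u<0}+\frac12\,1_{u=0}$. Choose a smooth $h_t$ with values in $[0,1]$ that agrees with $h$ outside $[-t,t]$ and satisfies $|h_t'|=O(t^{-1})$ and $|h_t''|=O(t^{-2})$. Berry–Esseen gives $P(|\gamma\cdot z|\le t)=O(t+\mu_*)$. By (11) and Cauchy–Schwarz, replacing $h$ by $h_t$ changes $v$ by $O(\sqrt{t+\mu_*})$ in Euclidean norm.

Put $S_j=\gamma\cdot z-\gamma_jz_j$. Conditioning on $S_j$ and applying Taylor's theorem, with $\gamma_j=2\mu_j+O(\mu_j^3)$, gives
$$\begin{aligned}\mathbb E[z_jh_t(\gamma\cdot z)]&=\mu_j\mathbb Eh_t(\gamma\cdot z)+\tfrac{1-\mu_j^2}2\,\mathbb E[h_t(S_j+\gamma_j)-h_t(S_j-\gamma_j)]\\&=\mu_j\,\mathbb E[(h_t+2h_t')(\gamma\cdot z)]+O(\mu_j^2/t^2).\end{aligned}$$
The remainder vector has norm $O(\mu_*/t^2)$. Taking $t=\mu_*^{2/5}$ gives the approximation in (13) for some real $\rho$.

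By (7) and (10), $\gamma\cdot v\le-\kappa^3\|\gamma\cdot x\|/\chi$. Also $\|\gamma\cdot x\|\ge\gamma\cdot\mu\ge2$, while $\|\gamma\|_2$ and $\gamma\cdot\mu$ are $O(1)$. These bounds force $\rho=\Omega(1)$.

*Step 2: feasible predictors have a small mean margin.* The zero predictor has accuracy $1/2$. For any other linear $f$ with $J_2(f)\le\log2$, let $\theta$ be its unit coefficient vector. By (5), $\theta\cdot v\ge0$, so (13) gives
$$\theta\cdot\mu\le O(\mu_*^{1/5})\le1/10.\tag{14}$$
The accuracy of $f$ is at most $P(\theta\cdot z\ge0)$.

*Part (a).* Couple $z$ with uniform signs $z'$, independently across coordinates, so that $z_j-z_j'$ equals 2 with probability $\mu_j/2$ and 0 otherwise. Then $\theta\cdot(z-z')$ has mean at most $1/10$ and variance at most $2\mu_*$. By Chebyshev's inequality and the symmetry of $z'$,
$$P(\theta\cdot z\ge0)\le\Pr(\theta\cdot z'\ge-\tfrac15)+200\mu_*=\tfrac12+\tfrac12\Pr(|\theta\cdot z'|\le\tfrac15)+200\mu_*.$$
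It remains to bound the last probability by $1/2$. If some $|\theta_j|>1/5$, fix the other coordinates. At most one value of $z_j'$ then puts the sum in $[-1/5,1/5]$. Otherwise $\sum_j|\theta_j|^3\le1/5$, and Berry–Esseen bounds the probability by $0.4/\sqrt{2\pi}+2\cdot0.56/5<1/2$.

*Part (b).* The objective $J_2$ is strictly convex and invariant under permutations of coordinates that preserve $\mu$. Its minimizer is therefore invariant too, so $\max_j|\theta_j|\le b^{-1/2}$. The variance of $\theta\cdot z$ is at least $1/(1+M)$. Berry–Esseen and (14) give
$$P(\theta\cdot z\ge0)\le\tfrac12+O(b^{-1/2}+\mu_*^{1/5}).\qquad\square$$
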